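# Statistically Credible Second-Price Auctions via Public Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a censorship-resistant broadcast channel can discipline an auctioneer without cryptographic commitments or collateral. In a second-price auction with plaintext bids, the auctioneer can read every bid and then add false ones. However, the channel leaves a public record. We call the auction *statistically credible* if the auctioneer cannot profit while keeping this record distributed as in an honest market. This is weaker than credibility in the sense of Akbarpour and Li. Our auditor knows the distribution of the i.i.d. regular values and knows that the number of buyers is Poisson, but does not know its mean.

We compute the exact gain from undetectable shill bidding. For monotone hazard rate values, the auction is statistically credible whenever the expected number of buyers is at least $e^{e+1}\approx 41.2$, and 41 is not enough. For $\alpha$-strongly regular values in large markets, the guarantee has a sharp threshold $\alpha^*\in[0.69,0.75]$. Censorship resistance is essential: without it, the auctioneer profits undetectably from exponential values in markets of every size.

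## 1 Introduction

Suppose the two highest bids in a second-price auction are \$100 and \$60. An auctioneer who sees them can bid \$99 under a false name, and the winner cannot tell that anything went wrong. Akbarpour and Li [1] call such a deviation *safe*. They call an auction *credible* if no safe deviation raises expected revenue.

Chitra, Ferreira and Kulkarni [3] showed that credibility depends on how agents communicate. On a public broadcast channel, the auctioneer can add messages but cannot suppress them. With such a channel, the deferred revelation auction of Ferreira and Weinberg [6] becomes credible for all $\alpha$-strongly regular values with $\alpha>0$. That auction also needs non-malleable commitments, a second round, and a large collateral from every buyer.

What does the channel achieve by itself? In a single run it does not stop the \$99 bid. But a channel such as a blockchain also keeps the bids of every past run. A regulator who finds that the runner-up always bids 99% of the winning bid will know what happened. To avoid detection, the auctioneer must make the record look as if it came from a somewhat larger honest market. This leads to our question:

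> *Can shill bidding be profitable if the public record must have exactly the distribution of an honest auction?*

Sometimes it can.

**Example 1.1.** There is one buyer, with value $v$ uniform on $[0,1]$, and the reserve price is $1/2$. The auctioneer adds the bid $(v-U)\bmod 1$, where $U$ is uniform on $[0,1/2]$. The unordered pair of bids is distributed exactly as two independent uniform values. The false bid never beats a buyer who meets the reserve, and revenue rises from $1/4$ to $7/24$.

We call a deviation *invisible* if its record has an honest distribution. We call the auction *statistically credible* if no invisible deviation is profitable. In our main model, the number of buyers is Poisson with mean $\lambda$, and values are i.i.d. from a regular distribution $D$ with a continuous density. The auditor knows $D$ but not $\lambda$, and sees each record as an unordered set. Our results are the following.

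- **Theorem 3.6.** We give an exact formula for the largest gain from inflating the apparent market size by a factor $c$. One strategy, expressed in quantiles, is optimal for all $D$.
- **Theorems 4.2 and 6.1.** If $D$ has monotone hazard rate and $\lambda\ge e^{e+1}\approx 41.2$, the auction is statistically credible. For exponential $D$ and $\lambda\le 41$, it is not.
- **Theorems 4.5 and 6.1.** There is a threshold $\alpha^*\in[0.69,0.75]$. For $\alpha>\alpha^*$ and large $\lambda$, the auction is statistically credible for all $\alpha$-strongly regular $D$. For $0<\alpha<\alpha^*$ and large $\lambda$, this fails for a Pareto distribution. The positive half also holds for a large fixed number of buyers unknown to the auditor (Theorem 4.6).
- **Theorem 5.1.** If communication is centralized, the auction is not statistically credible for exponential values, whatever $\lambda$ is.

Thus, in thick markets with moderate tails, an audit protects a one-round, strategyproof, optimal auction that has no commitments and no collateral. The guarantee is weaker in kind than that of [3], since it relies on the auditor. The separation between communication models, however, now appears for exponential values, where the deferred revelation auction is credible in both models.

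### 1.1 Related Work

Commitments and deposits yield credible auctions over private channels [5, 6] and over public ledgers [3, 7]. Without cryptography, Komo, Kominers and Roughgarden [9] prove that no optimal auction in which each bidder acts once is both ex-post incentive compatible and immune to shills who see earlier actions. A positive result like ours therefore needs some restriction on the auctioneer.

We borrow the restriction from Lin and Liu [10]. In their model of credible persuasion, a sender may deviate only in ways that preserve the distribution of messages. Our problem differs in two ways. The auditor accepts a whole family of distributions, and the auctioneer's record must contain the real bids. On the buyers' side, Xu et al. [13] study collusion that preserves each bidder's marginal distribution.

An invisible deviation is a coupling of two Poisson processes in which one contains the other. Such couplings have been studied under the names thinning and thickening [2, 8], with a focus on whether they can be deterministic. We are not aware of earlier work that maximizes auction revenue over them.

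### 1.2 Technical overview

If the market looks larger, then the highest bid on the record must be stochastically higher than the highest real bid. So with some probability a false bid wins and the sale is lost. The auctioneer would like these losses to fall on records with a low price.

Two obstacles limit this. First, there are too few very high real bids to top all the expensive records. Second, when a false bid wins, the real bid that it displaced stays on the record and keeps the recorded price high. The second obstacle exists only under censorship resistance.

Our main construction shows that there are no other obstacles. We draw the record first and then choose which of its bids are real. A martingale coupling decides whether the top bid is false. When it is, a randomized stopping rule selects the highest real bid.

The resulting gain is an integral against a kernel that changes sign once. This makes the exponential and Pareto distributions the extreme cases.

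### 1.3 Paper organization

Section 2 introduces the model, and §3 finds the optimal invisible deviation. The positive results are in §4. Section 5 treats centralized communication, and §6 treats thin markets and heavy tails. We conclude in §7.

## 2 Preliminaries

There is one item. The number of buyers is Poisson with mean $\lambda$. Buyers have quasilinear utilities and i.i.d. values from $D$. The support of $D$ is an interval in $[0,\infty)$, and its CDF $F$ has a density $f$ that is continuous and positive in the interior. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

**Communication model.** As in [3], a broadcast message reaches everyone and cannot be deleted or changed. The auctioneer may read all real bids and then broadcast any number of false bids. The *record* is the unordered set of all bids. Giving the auditor more information, such as timestamps, can only shrink the set of invisible deviations.

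**Ranks.** The *rank* of a bid $b$ is $y=\lambda(1-F(b))$, so high bids have small ranks. Let $v(y)$ be the bid of rank $y$, and let $g=-v'>0$.

The ranks of the real bids form a Poisson process $S=\{s_1<s_2<\cdots\}$ of rate $1$ on $[0,\lambda]$. We write $T=\{t_1\le t_2\le\cdots\}$ for the ranks on the record. Missing points are set to $\infty$.

**Definition 2.1 (Statistically credible).** An *invisible deviation with inflation $c\ge1$* is a joint distribution of $(S,T)$ in which $S\subseteq T$ and $T$ is a Poisson process of rate $c$ on $[0,\lambda]$. Its *gain* is its expected revenue minus the honest expected revenue. The auction is *statistically credible* if no invisible deviation has positive gain.

The auctioneer implements a deviation by sampling $T$ given $S$. No number of independent runs distinguishes it from an honest market of mean size $c\lambda$. If $c=1$ then $T=S$ almost surely, so we take $c>1$ from now on.

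### 2.1 Virtual values

The virtual value is $\varphi(x)=x-(1-F(x))/f(x)$. In ranks, $\varphi(v(y))=v(y)-yg(y)$. The distribution is *$\alpha$-strongly regular* if $\varphi(x)-\alpha x$ is nondecreasing. It is *regular* if this holds for $\alpha=0$, and has *monotone hazard rate* (MHR) if this holds for $\alpha=1$. These classes are nested, so we only consider $\alpha\le1$.

We assume that $D$ is regular and has a reserve price $r=\inf\{x:\varphi(x)\ge0\}$ with $F(r)<1$. Its rank $m=\lambda(1-F(r))$ is the expected number of buyers above the reserve. Appendix A collects the standard facts that we use.

## 3 The Second-Price Auction with Public Broadcast

**Definition 3.1 (Second-price auction with public broadcast).** Each buyer broadcasts a bid in plaintext. If the highest bid is at least $r$, it wins and pays the larger of $r$ and the second-highest bid.

This auction is strategyproof. For $\alpha$-strongly regular $D$ with $\alpha>0$, it is optimal for every number of buyers [11]. Anyone can compute the outcome from the record, so the only safe deviation is to add bids. If a false bid wins, the revenue is zero.

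Let $E=\{t_1<s_1\}$ be the event that a false bid is on top, and let $\bar E$ be its complement.

**Observation 3.2.** The expected revenue is
$$r\Pr[\bar E,\ t_1\le m]+\int_0^m\Pr[\bar E,\ t_2\le y]\,g(y)\,dy. \tag{1}$$

*Proof.* A real buyer wins exactly when $\bar E$ holds and $t_1\le m$. The price is then $v(\min\{t_2,m\})=r+\int_0^m\mathbf 1(t_2\le y)g(y)\,dy$. ∎

**Notation.** Fix $c>1$. The density of $s_1$ is $e^{-y}$, and the density of $t_1$ is $w(y)=ce^{-cy}$. Define
$$\Psi(y)=e^{-y}-e^{-cy},\qquad \psi(y)=\Psi'(y)=w(y)-e^{-y},$$
$$z=\frac{\ln c}{c-1}<1,\qquad \Delta=\Psi(z)=(1-1/c)e^{-z}.$$
The function $\psi(y)=e^{-cy}(c-e^{(c-1)y})$ is positive and log-concave on $[0,z)$, and negative after $z$. Thus $\Delta=\max\Psi$. Also, $\psi$ strictly decreases on $[0,2z]$ and increases afterwards.

Let $H(y)=1-(1+y)e^{-y}$, so that $\Pr[s_2\le y]=H(y)$ and $\Pr[t_2\le y]=H(cy)$. The two obstacles of §1.2 are measured by
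$$A(y)=\int_0^z(\psi(x)-w(y))^+\,dx,\qquad B(y)=\int_0^y\psi^-(x)\,dx.$$
Both are nondecreasing and tend to $\Delta$. Our kernel is
$$K_c(y)=H(cy)-H(y)-\max\{A(y),B(y)\}.$$

Write $\{x\ge0:\psi(x)>w(y)\}=[0,a(y))$. The function $a$ is continuous and nondecreasing, with $a(y)\le\min\{y,z\}$. Since $H(cy)=\int_0^y(w(x)-w(y))\,dx$, we have
$$H(cy)-A(y)=\int_0^y\min\{e^{-x},\,w(x)-w(y)\}\,dx\le\min\{y,\,1-\Delta\}. \tag{2}$$

**Lemma 3.3.** Every invisible deviation with inflation $c$ satisfies, for $y\le m$,
$$\Pr[\bar E,\ t_2\le y]\le H(cy)-\max\{A(y),B(y)\},$$
$$\Pr[\bar E,\ t_1\le m]\le\Pr[s_1\le m]-B(m).$$

*Proof.* On $\bar E$ we have $t_1=s_1$. With $a=a(y)$, this gives
$$\Pr[\bar E,\ t_2\le y]\le\Pr[s_1\le a]+\Pr[t_1>a,\ t_2\le y]. \tag{3}$$
Since $\Pr[t_1\le a,\ t_2\le y]=\int_0^a(w(x)-w(y))\,dx$, the right side equals $H(cy)-A(y)$.

On $E$ we have $t_2\le s_1$, because $S\subseteq T$. So for $y\ge z$,
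$$\Pr[E,\ t_2\le y]\ge\Pr[E,\ s_1\le y]\ge\Pr[z<s_1\le y]-\Pr[z<t_1\le y]. \tag{4}$$
The right side equals $B(y)$, and $B=0$ on $[0,z]$. This proves the first claim. The last inequality in (4), taken at $y=m$, proves the second. ∎

We now build one coupling on $[0,\infty)$ that attains all these bounds at once. Write $\Lambda=\max\{A,B\}$. The first step chooses the records whose top bid will be false.

**Lemma 3.4.** Let $X$ be uniform on $[0,z]$. There is a random variable $W$ such that $0\le W\le w(X)$, $\mathbb E[W\mid X]=\psi(X)$, and $z\,\mathbb E(W-w(y))^+=\Lambda(y)$ for all $y\ge0$.

*Proof.* Define $C$ on $[0,\infty)$ by $C(w(y))=\Lambda(y)/z$, with $C(0)=\Delta/z$ and $C(u)=0$ for $u\ge c$.

As a function of $u=w(y)$, the quantity $A(y)/z=\mathbb E(\psi(X)-u)^+$ is convex. So is $B(y)$, because its derivative in $u$ is
$$-\frac1c\left(\frac{e^{(c-1)y}}{c}-1\right)^+,$$
which is nondecreasing in $u$. Hence $C$ is continuous, convex and nonincreasing. Moreover $C(u)\ge\mathbb E(\psi(X)-u)^+$, with equality at $u=0$ and for $u\ge w(z)$.

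It follows that the right derivative of $C$ at $0$ is at least $-1$. So $C(u)=\mathbb E(W-u)^+$ for some nonnegative $W$ with the same mean as $\psi(X)$. The function $\psi$ is injective on $[0,z]$, so Theorem A.2 couples $W$ and $X$ with $\mathbb E[W\mid X]=\psi(X)$.

For each $u\ge w(z)$, Jensen's inequality $\mathbb E[(W-u)^+\mid X]\ge(\psi(X)-u)^+$ must hold with equality. Thus $W\le u$ almost surely on $\{\psi(X)\le u\}$. Letting $u$ range over the rationals gives $W\le\max\{w(z),\psi(X)\}\le w(X)$. ∎

The next lemma ensures that these records have room for the real bids that they must contain.

**Lemma 3.5.** Let $Q=\Lambda-B=(A-B)^+$. Then $e^{cy}Q(y)$ is nondecreasing.

*Proof.* On $[0,z]$ we have $Q=A$, which is nondecreasing. For $y\ge z$ we have $A=\Psi(a)-aw$, $A'=caw$ and $B=\Delta-\Psi$. Hence
$$(A-B)'+c(A-B)=e^{-y}\sigma(y),\qquad \sigma(y)=c-1-ce^{y}\int_{a(y)}^z\psi .$$
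Where $a(y)=0$, we get $\sigma(y)=(c-1)(1-e^{y-z})\le0$. Where $a(y)>0$, we have $\psi(a(y))=w(y)$, so
$$\sigma(y)=c-1-c^2e^{-(c-1)y}\int_0^\infty\frac{\psi^+(a(y)+u)}{\psi(a(y))}\,du .$$
By log-concavity, the integrand is nonincreasing in $a(y)$. So $\sigma$ is increasing in this region.

If $a(z)>0$, then $\sigma(z)=ce^z\Psi(a(z))>0$, and $\sigma$ stays positive. If $a(z)=0$, then $e^{cy}(A-B)$ starts from $0$ at $z$, is first nonincreasing, and is then possibly increasing. In both cases its positive part is nondecreasing. ∎

**Theorem 3.6.** The largest gain of an invisible deviation with inflation $c$ is
$$\mathrm{Gain}(c)=\int_0^mK_c(y)g(y)\,dy-rB(m).$$
It is attained by restricting to $[0,\lambda]$ a coupling that depends only on $c$. In particular, the auction is statistically credible if and only if $\mathrm{Gain}(c)\le0$ for all $c>1$.

*Proof.* The integral converges because $K_c(y)=O(y^2)$ and $y^2g(y)$ is bounded near $0$ (Lemma A.1). The upper bound follows from (1) and Lemma 3.3. It remains to attain it.

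*Choosing $E$.* Draw a Poisson process $T$ of rate $c$ on $[0,\infty)$. If $t_1<z$, draw $W$ from its conditional law given $X=t_1$ in Lemma 3.4, independently of the rest of $T$. Otherwise set $W=0$. Define $E=\{w(t_2)<W\}$.

The pair $(t_1,w(t_2))$ is uniform on the region under the graph of $w$. Therefore $t_1$ has density $\psi^+$ on $E$, and $\Pr[E,\ t_2\le y]=\Lambda(y)$. On $\bar E$, the density of $t_1$ is $w(x)-\psi^+(x)=e^{-x}-\psi^-(x)$.

*Choosing $S$ on $\bar E$.* Set $s_1=t_1$. Given $t_1$, $W$ and $\bar E$, the later points of $T$ form a rate-$c$ Poisson process conditioned to have a point in $(t_1,w^{-1}(W)]$. There is no conditioning when $W=0$.

A Poisson count conditioned to be positive stochastically dominates the unconditioned count. Given the count, the locations are i.i.d. uniform. So we can delete random points from this interval to obtain an unconditioned rate-$c$ process. Put each remaining point in $S$ independently with probability $1/c$.

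*Choosing $S$ on $E$.* Let $\theta=\psi^-/(\Lambda'+cQ)$, with $0/0=0$. The denominator equals $\psi^-+Q'+cQ$, so Lemma 3.5 gives $0\le\theta\le1$ almost everywhere.

Scan $t_2,t_3,\dots$ and accept a point at $y$ with probability $\theta(y)$. Let $s_1$ be the first accepted point. Put each later point in $S$ independently with probability $1/c$.

Let $q(y)=\Pr[E,\ t_2\le y<s_1]$. Given $(t_1,W,t_2)$, the points after $t_2$ form a rate-$c$ Poisson process. Hence
$$q(y)=\int_0^y\Lambda'(u)(1-\theta(u))\exp\Big(-c\int_u^y\theta\Big)du .$$
This is the unique absolutely continuous solution of $q'=(1-\theta)\Lambda'-c\theta q$ with $q(0)=0$. The function $Q$ solves the same equation, since
$$(1-\theta)\Lambda'-c\theta Q=\Lambda'-\psi^-=Q'.$$
Thus $\Pr[E,\ s_1\le y]=\Lambda(y)-Q(y)=B(y)$. This tends to $\Delta=\Pr[E]$, so some point is accepted almost surely.

*Verification.* Adding the two cases, $s_1$ has density $(e^{-x}-\psi^-)+\psi^-=e^{-x}$. In both cases, given $s_1$, the later points of $S$ form a rate-$1$ Poisson process. On $E$ this follows from the strong Markov property. So $S\subseteq T$ is a rate-$1$ Poisson process, $E=\{t_1<s_1\}$, and every bound in Lemma 3.3 is an equality. ∎

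**Corollary 3.7.** Let $\ell(y)=\int_0^y(x-1)^+e^{-x}dx$. Then
$$\lim_{c\downarrow1}\frac{\mathrm{Gain}(c)}{c-1}=\int_0^m\big(y^2e^{-y}-\ell(y)\big)g(y)\,dy-r\ell(m).$$

*Proof.* For $c$ near $1$ we have $w(m)>c-1=\psi(0)$, so $A=0$ on $[0,m]$. The quotient $(H(cy)-H(y))/(c-1)$ tends to $y^2e^{-y}$ and is at most $2y^2$. The quotient $B/(c-1)$ vanishes on $[0,1/2]$ and tends to $\ell$ uniformly on $[0,m]$. Apply dominated convergence. ∎

## 4 The Second-Price Auction is Statistically Credible in Thick Markets with Moderate Tails

We first describe the shape of the kernel. Write $K_c=\min\{K^A,K^B\}$, where $K^A=H(cy)-H(y)-A$ and $K^B=H(cy)-H(y)-B$.

**Lemma 4.1.** There is $y_c\in(0,6]$ such that $K_c\ge0$ before $y_c$ and $K_c\le0$ after it. Moreover, $K_c\ge-\Delta$ everywhere, and $K_c\le K^B\le-\Delta/2$ on $[6,\infty)$.

*Proof.* The bound $K_c\ge-\Delta$ holds because $A,B\le\Delta$. By (2),
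$$K^A(y)=\int_0^y\min\{e^{-y},\ \psi(x)-\psi(y)\}\,dx,$$
which is positive on $(0,2z]$. After $2z$, the derivative of $H(cy)-H(y)$ is $-y\psi'(y)\le0$. So $K^A$ is nonincreasing there.

The function $K^B$ is positive on $(0,z]$. For $y\ge z$,
$$K^B(y)=-\Delta+\int_y^{cy}(1+s)e^{-s}\,ds .$$
Its derivative is $c(1+cy)e^{-cy}-(1+y)e^{-y}$. The ratio of these two terms has logarithmic derivative
$$(c-1)\left(\frac1{(1+cy)(1+y)}-1\right)\le0.$$
So once $K^B$ starts to fall, it keeps falling. Each of $K^A$ and $K^B$ therefore changes sign at most once, from positive to negative, and so does their minimum.

For $y\ge6$, substitute $s=yu$. The last integral becomes
$$\int_1^cy(1+yu)e^{-(y-1)u}e^{-u}\,du\le y(1+y)e^{1-y}\,\Psi(1)\le42e^{-5}\Delta<\Delta/2 .\qquad∎$$

We use two more facts. First, $d\Delta/d\ln c=ze^{-z}$, which decreases with $c$. So $\Delta$ is an increasing concave function of $\ln c$.

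Second, $B/\Delta$ is the CDF of
$$Y=z+X_1+X_2/c,$$
where $X_1,X_2$ are independent standard exponentials. Indeed, $\psi^-(z+u)/\Delta=\frac c{c-1}(e^{-u}-e^{-cu})$.

**Theorem 4.2.** If $D$ is MHR and $\lambda\ge e^{e+1}$, then the second-price auction with public broadcast is statistically credible.

*Proof.* By Lemma A.1, we have $m\ge e^e>6$, the function $yg(y)$ is nondecreasing, and $\kappa=y_cg(y_c)$ is at most $r$. Lemma 4.1 then gives $K_c(y)g(y)\le\kappa K_c(y)/y$. So $\mathrm{Gain}(c)\le\kappa G$, where
$$G=\int_0^m\frac{K_c(y)}y\,dy+\Psi(m)-\Delta .$$
We show that $G\le0$.

*Case $c\le3$.* We have
$$\int_0^m\frac{H(cy)-H(y)}y\,dy+\Psi(m)=\int_m^{cm}\frac{1-e^{-s}}s\,ds\le\ln c,$$
$$\int_0^m\frac{B(y)}y\,dy\ge\Delta\,\mathbb E\ln\frac mY .$$
Thus $G\le\ln c-\Delta(1+\ln m-\mathbb E\ln Y)$. Since $\ln m\ge e$, it suffices to show
$$\frac{\ln c}\Delta+\mathbb E\ln Y\le e+1 .$$

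Put $h=\frac12\ln c<0.55$. Then $z=e^{-h}h/\sinh h=h\coth h-h$, and
$$\frac{\ln c}\Delta=cze^z\le e^{h\coth h}\le e^{1+h^2/3}\le e+h^2 .$$
Next, $z\le e^{-h}\cosh h=(1+1/c)/2$. Therefore
$$\mathbb E[Y\mid X_1+X_2]\le(1+X_1+X_2)\,e^{-h}\cosh h .$$
Since $\Pr[X_1+X_2>u]=(1+u)e^{-u}$, we have $\mathbb E\ln(1+X_1+X_2)=1$. Jensen's inequality now gives $\mathbb E\ln Y\le1-h+h^2/2$. The two bounds add up to $e+1-h+\frac32h^2\le e+1$.

*Case $c\ge3$.* Here $p=1-\Delta\le1-\frac2{3\sqrt3}<0.616$. Use (2), the bound $\Psi(m)\le e^{-m}$, and the identity $H(y)/y=(1-e^{-y})/y-e^{-y}$. They give
$$G\le p\Big(2+\ln\frac mp\Big)-\int_0^m\frac{1-e^{-y}}y\,dy .$$
The first term increases with $p$. The integral is at least $\ln m$ plus Euler's constant. So
$$G\le0.616\,(2.49+\ln m)-\ln m-0.577,$$
which is negative when $\ln m\ge e$. ∎

For heavier tails, we test the kernel against Pareto weights. For $\alpha\in(0,1)$, define
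$$J_c(\alpha)=\int_0^\infty K_c(y)\,y^{\alpha-2}\,dy,\qquad \alpha^*=\inf\{\alpha\in(0,1):J_c(\alpha)\le0\text{ for all }c>1\}.$$

**Lemma 4.3.** $\alpha^*\le3/4$.

*Proof.* We have $\frac14\int_0^\infty H(cy)y^{-5/4}dy=c^{1/4}\Gamma(7/4)$, where $0.91<\Gamma(7/4)<0.92$.

Suppose $c\le4$. From $K_c\le K^B$ and Jensen's inequality,
$$\tfrac14J_c(3/4)\le(c^{1/4}-1)\Gamma(7/4)-\Delta\,(\mathbb EY)^{-1/4}.$$
So it suffices that
$$\Gamma(7/4)\,\frac{c^{1/4}-1}\Delta\le(z+1+1/c)^{-1/4}.$$
The right side increases with $c$. So does the left side, since its numerator is convex in $\ln c$, its denominator is concave in $\ln c$, and both vanish at $c=1$. Two checks therefore suffice.

- For $1<c\le2$, the left side is below $0.70$ and the right side exceeds $3^{-1/4}>0.75$.
- For $2\le c\le4$, the left side is below $0.81$ and the right side is at least $(1.5+\ln2)^{-1/4}>0.82$.

Here we used $\Delta=1/4$ at $c=2$ and $\Delta=3\cdot4^{-4/3}>0.472$ at $c=4$.

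Suppose $c\ge4$. Then $1-\Delta<0.53$, and (2) gives
$$\tfrac14J_c(3/4)\le\tfrac43(1-\Delta)^{3/4}-\Gamma(7/4)<0.83-0.91<0 .\qquad∎$$

Above the threshold, the auctioneer loses by a margin that is uniform in $c$.

**Lemma 4.4.** For each $\alpha\in(\alpha^*,1]$ there are $L>6$ and $\eta>0$ with the following property. If $g\ge0$ and $y^{2-\alpha}g(y)$ is nondecreasing on $(0,L]$, then for all $c>1$,
$$\int_0^LK_c\,g\,dy\le-\eta\Delta\int_0^Ly^2g\,dy .$$

*Proof.* Choose $\alpha_0<\alpha$ with $J_c(\alpha_0)\le0$ for all $c$, and put $\beta=\alpha-\alpha_0$. Define $I(u)=\int_u^LK_c\,y^{\alpha-2}dy$. Then
$$\begin{aligned}I(0)&=y_c^\beta\int_0^LK_c\,y^{\alpha_0-2}dy+\int_0^LK_c\,(y^\beta-y_c^\beta)\,y^{\alpha_0-2}dy\\&\le6^\beta\Delta\int_L^\infty y^{\alpha_0-2}dy-\frac\Delta2\int_6^L(y^\beta-6^\beta)\,y^{\alpha_0-2}dy .\end{aligned}$$
For the first term we used $J_c(\alpha_0)\le0$ and $K_c\ge-\Delta$. For the second we used Lemma 4.1, which also shows that its integrand is nowhere positive.

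For large $L$, the last line equals $-\eta_0\Delta$ with $\eta_0>0$ independent of $c$. Also $I(6)\le-\frac\Delta2\int_6^Ly^{\alpha-2}dy\le-\eta_0\Delta$. The function $I$ falls and then rises, so $I\le-\eta_0\Delta$ on $[0,6]$. For $u\ge6$, we have $I(u)\le-\frac\Delta{2L^2}\int_u^Ly^\alpha dy$.

Hence a single $\eta$ works for all the functions $y^{\alpha-2}\mathbf 1(y>u)$ with $0\le u\le L$. Every admissible $g$ is almost everywhere a nonnegative mixture of these. ∎

**Theorem 4.5.** For each $\alpha>\alpha^*$ there is $\lambda_0(\alpha)$ such that the second-price auction with public broadcast is statistically credible for all $\alpha$-strongly regular $D$ and all $\lambda\ge\lambda_0(\alpha)$.

*Proof.* By Lemma A.1, $y^{2-\alpha}g(y)$ is nondecreasing, and $m>L$ once $\lambda$ is large in terms of $\alpha$. Since $K_c\le0$ after $L$, Theorem 3.6 and Lemma 4.4 give $\mathrm{Gain}(c)\le\int_0^LK_c\,g\,dy<0$. ∎

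The margin lets us return to the setting of [3], where the number of buyers is fixed.

**Theorem 4.6.** For each $\alpha>\alpha^*$ there is $n_0(\alpha)$ with the following property. Suppose there are exactly $n\ge n_0(\alpha)$ buyers and $D$ is $\alpha$-strongly regular. If the auctioneer adds bids so that the record is distributed as $N$ i.i.d. draws from $D$, for some fixed $N$, then expected revenue does not increase.

*Proof.* We may assume $c=N/n>1$. In this proof, the rank of $b$ is $-n\ln F(b)$, and we redefine $v$, $g$ and $m\in(0,\infty]$ accordingly. Then $s_1$ and $t_1$ have exactly the densities $e^{-y}$ and $w(y)$. Formulas (1), (3) and (4) still hold. So the gain is at most $\int_0^m\tilde Kg\,dy$, where
$$\tilde K(y)=\Pr[\bar E,\ t_2\le y]-\Pr[s_2\le y].$$
Fix $\alpha'\in(\alpha^*,\alpha)$, and take $L$ and $\eta$ from Lemma 4.4 for $\alpha'$.

Let $\epsilon(y)=n(e^{y/n}-1)-y$, so that $0\le\epsilon(y)\le y^2e^{y/n}/(2n)$. For $a\le y$, the binomial formula gives
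$$\Pr[t_1>a,\ t_2\le y]=e^{-ca}-e^{-cy}\big(1+c(y-a)\big)-w(y)\,\epsilon(y-a).$$
Only the last term differs from the Poisson case. Similarly, $\Pr[s_2\le y]=H(y)-e^{-y}\epsilon(y)$. Using $-\psi\le\Psi$, inequalities (3) and (4) give
$$\tilde K\le K^A+\epsilon,\qquad\tilde K\le K^B+\Psi\epsilon .$$

Consider $y\le L$. If $K_c(y)=K^B(y)$, use the second bound and $\Psi\le\Delta$. Otherwise $A(y)>0$, which forces $c-1>ce^{-cL}$. Then $\Delta$ is bounded below in terms of $L$, and we use the first bound. Either way,
$$\tilde K(y)\le K_c(y)+C_L\Delta y^2/n,$$
where $C_L$ depends only on $L$.

Consider $y\ge L$. Then $\Psi(y)=\int_1^cye^{-yu}du\le ye^{1-y}\Delta$. So for $n\ge2$,
$$\tilde K(y)\le\Delta\left(-\frac12+\frac{y^3e^{1-y/2}}{2n}\right),$$
which is negative for all such $y$ when $n$ is large.

Finally, with $F$ and $f$ evaluated at $v(y)$,
$$n\,y^{2-\alpha'}g(y)=\frac{(1-F)^{2-\alpha}}f\cdot\Big(\frac y{1-e^{-y/n}}\Big)^{2-\alpha}\cdot y^{\alpha-\alpha'}e^{-y/n}.$$
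For large $n$, all three factors are nondecreasing on $(0,L]$, the first by Lemma A.1. That lemma also gives $m\ge n(1-F(r))>L$. By Lemma 4.4, the gain is at most $(C_L/n-\eta)\Delta\int_0^Ly^2g\,dy$, which is negative for large $n$. ∎

Back in the Poisson model, the auditor needs only an approximate test of the top two bids.

**Proposition 4.7.** Suppose the auction is statistically credible, and let $0<2\delta\le m$. Let $T\supseteq S$ have any distribution. Suppose that, for some $c\ge1$, the law of $(t_1,t_2)$ is within $\delta$ of its rate-$c$ Poisson law on every rectangle. Then the gain is at most $\int_0^{2\delta}v(y)\,dy$.

*Proof.* For $c=1$, read $A=B=0$. By (3) and (4), the two bounds in Lemma 3.3 grow by at most $2\delta$ and $\delta$. Also $\Pr[\bar E,\ t_2\le y]\le\Pr[s_1\le y]\le y$. So (1) bounds the gain by
$$r\delta+\int_0^m\min\{y,2\delta\}g(y)\,dy\le\int_0^{2\delta}v(y)\,dy .\qquad∎$$

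For fixed $\lambda$ and fixed $\alpha$-strongly regular $D$ with $0<\alpha<1$, this bound is $O(\delta^\alpha)$ by Lemma A.1.

## 5 Censorship Resistance is Necessary

Now suppose buyers send their bids privately, and the auctioneer files the record with the auditor. The record must still be a Poisson process of some rate $c$. It must also show the true winning bid and price of any sale. However, it may omit losing bids, since each loser learns only that they lost. We define statistical credibility with respect to these deviations.

**Theorem 5.1.** Suppose $D$ is regular, has a nonincreasing hazard rate, and satisfies $\varphi(r)=0$. Then for every $\lambda$, the centralized second-price auction is not statistically credible.

*Proof.* If $m\le1$, the limit in Corollary 3.7 is positive, so adding bids is already profitable. Assume $m>1$, and take $c$ close enough to $1$ that $c-1<w(m)$.

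Draw $T$ at rate $c$ on $[0,\infty)$, and let $E=\{w(t_2)<\psi(t_1)\}$. Then $t_1$ has density $\psi^+$ on $E$. On $\bar E$, set $s_1=t_1$. On $E$, draw $s_1$ independently from the density $\psi^-/\Delta$, so that $s_1>z>t_1$. Overall, $s_1$ has density $e^{-x}$. Complete $S$ with an independent rate-$1$ process after $s_1$, and restrict both processes to $[0,\lambda]$.

The auctioneer samples $T$ given $S$ and implements the outcome that $T$ shows. Every buyer either loses or wins at a price between $r$ and their bid, so the deviation is safe.

On $E$ we have $t_1<m<t_2$, so the recorded price is only $r$. The revenue is therefore that of an honest market of size $c\lambda$, minus $r\Delta$. The gain is
$$\int_0^m\big(H(cy)-H(y)\big)g(y)\,dy+r\Psi(m)-r\Delta .$$
Since $yg(y)$ is the inverse hazard rate, the assumptions give $yg(y)\ge mg(m)=r$ for $y\le m$. Divide the gain by $c-1$ and let $c\downarrow1$. The limit is at least
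$$r\big(H(m)+me^{-m}-e^{-1}\big)=r\big(1-e^{-m}-e^{-1}\big)>0 .\qquad∎$$

For exponential values and $\lambda\ge e^{e+1}$, the auction is thus statistically credible with public broadcast and not without it. For $\alpha\in(\alpha^*,1)$ and large $\lambda$, the same separation holds for $F(x)=1-(1+x)^{-1/(1-\alpha)}$.

## 6 Thin Markets and Heavy Tails

The positive results need both of their hypotheses.

**Theorem 6.1.** The second-price auction with public broadcast is not statistically credible in each of the following cases.

1. $m\le1$.
2. $D$ is exponential and $\lambda\le41$.
3. $0<\alpha<\alpha^*$, the market size $\lambda$ is large enough, and $D$ is the $\alpha$-strongly regular Pareto distribution $F(x)=1-x^{-1/(1-\alpha)}$ on $[1,\infty)$.

Moreover, $\alpha^*\ge0.69$.

*Proof.* In case 1, $\ell=0$ on $[0,m]$, so the limit in Corollary 3.7 is positive.

In case 2, scale so that $g(y)=1/y$, $r=1$ and $m=\lambda/e$. For $m\ge1$, the limit in Corollary 3.7 equals
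$$1-2e^{-m}-e^{-1}\ln m .$$
This function rises and then falls on $[1,\infty)$. It equals $1-2/e>0$ at $m=1$, and it exceeds $0.001$ at $m=41/e$. So it is positive in between.

In case 3, put $\gamma=1-\alpha$. Then $m=\lambda$, and we may scale so that $v(y)=y^{-\gamma}$. By Theorem 3.6, $\mathrm{Gain}(c)\to\gamma J_c(\alpha)$ as $\lambda\to\infty$. By the definition of $\alpha^*$, this is positive for some $c$.

For the last claim, take the Pareto distribution with $\gamma=0.31$. As $\lambda\to\infty$, the limit in Corollary 3.7 tends to
$$\gamma\,\Gamma(2-\gamma)-\int_1^\infty(y-1)e^{-y}y^{-\gamma}\,dy .$$
Under the probability density $(y-1)e^{1-y}$ on $[1,\infty)$, the mean of $1/y$ is
$$1-\int_0^\infty\frac{e^{-u}}{1+u}\,du<0.404 .$$
By Jensen's inequality, the subtracted term is at most $e^{-1}(0.404)^{0.31}<0.278$. The first term exceeds $0.279$, since $\Gamma(1.69)>0.9$. So this $0.69$-strongly regular distribution admits a profitable invisible deviation for all large $\lambda$. Theorem 4.5 then forces $\alpha^*\ge0.69$. ∎

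**Remark 6.2.** The auditor's knowledge of $D$ also matters. Let $d=\min\{m,1/2\}$. Apply the coupling of Theorem 3.6 with $c=2$ only to the ranks in $[m-d,m]$, shifted to start at $0$. Since $d<z$, a false bid tops this window only when the window holds no real bid. So no sale is lost, and the price rises with positive probability. The record is that of an honest Poisson market with the same reserve and another value distribution.

## 7 Conclusion

A broadcast channel forces every real bid to stay on the record. We found exactly what this costs an auctioneer who must also keep the record statistically honest. In thick markets with moderate tails, the cost exceeds the whole benefit of shill bidding. In thin markets, and in large markets with heavy Pareto tails, no audit of the unordered record can detect the profitable deviations that we construct. This gives a further reason to use commitments in those markets.

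Several questions remain. We characterized $\alpha^*$ by an explicit formula but located it only within $[0.69,0.75]$. For a fixed number of buyers, we proved only the positive side of the threshold. Our auditor also treats the market size parameter as constant across runs, and the results do not cover an auditor who must tolerate arbitrary changes in it. Finally, timestamps would further restrict the auctioneer, and we do not know how far they lower the threshold.

## A Mathematical Background

The following facts about strongly regular distributions are standard (see [4]). We include a proof in our notation.

**Lemma A.1.** Let $D$ be $\alpha$-strongly regular with $0\le\alpha\le1$.

1. The function $y^{2-\alpha}g(y)$ is nondecreasing. Equivalently, $(1-F)^{2-\alpha}/f$ is nonincreasing in the value.
2. If $0<\alpha<1$, then $1-F(r)\ge\alpha^{1/(1-\alpha)}$. If $\alpha=1$, then $1-F(r)\ge1/e$.
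3. If $\alpha=1$, then $yg(y)\le r$ for $y<m$.

*Proof.* Let $u(y)=yg(y)$. Strong regularity says that $(1-\alpha)v-u$ is nonincreasing in $y$. So $du+(1-\alpha)u\,dy/y\ge0$ as a measure. Multiplying by $y^{1-\alpha}$ gives $d(y^{1-\alpha}u)\ge0$, which is item 1.

For item 2, we may assume $m<\lambda$. Then $\varphi(r)=0$, and item 1 gives
$$mg(m)=r\ge\int_m^\lambda g\,dy\ge mg(m)\int_1^{\lambda/m}x^{\alpha-2}dx .$$
So the last integral is at most $1$, which rearranges to the claim.

For item 3, take $y<y'<m$. Then $yg(y)\le y'g(y')\le v(y')$, because $\varphi(v(y'))\ge0$. Let $y'\uparrow m$. ∎

**Theorem A.2 (Strassen [12]).** Let $U$ and $W$ be nonnegative random variables with the same finite mean. Suppose $\mathbb E(U-u)^+\le\mathbb E(W-u)^+$ for all $u\ge0$. Then $U$ and $W$ can be coupled so that $\mathbb E[W\mid U]=U$.
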